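# Dynamic Pricing on Networks: The Optimal Regret under a General Gaussian Shrinkage Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm prices a product in $L$ customer segments. A Gaussian prior ties together the segments' unknown preferences and price sensitivities, and spatially correlated shocks move demand in every period. We determine how the smallest achievable Bayes regret depends on this structure. For an arbitrary prior correlation structure on a bounded parameter set, and under two conditions on the shocks, we bound the regret above and below by the expected value of one convex experimental design problem. The lower bound omits a layer at the boundary of the parameter set. Otherwise the bounds differ by a constant factor, independent of the horizon, the number of segments and the prior correlations. The upper bound is attained by rotating price experiments through a bounded number of test markets.

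For spatial autoregressive (SAR) priors with equal traffic the bounds match, and give an explicit formula on every normalized network, uniformly up to the critical autocorrelation. On near-critical lattices of dimension $1$, $2$ and $3$, the regret exponents before saturation are $4/7$, $2/3$ and $4/5$. Unshrunken policies and Thompson sampling can each lose a factor polynomial in $L$.

## 1 Introduction

Firms that sell online often set a separate price for each of many regions or customer groups. One segment produces little data, but neighbouring segments behave alike, so the firm can pool their sales. Neighbours also share demand shocks, which a price experiment can mistake for a response to price. The network therefore affects both what can be learned and where the firm should experiment.

Bhuyan et al. (2023) proposed a longitudinal probit model with SAR preferences for this problem and asked how regret depends on the network. With fixed parameters and $n$ customers per segment and period, their upper bound is at best of order $nL\sqrt T$, and their lower bound is of order $\sqrt T(1+\log nL)$. Neither rate involves the network. In this paper we find the order of the optimal regret as a joint function of the horizon, the traffic, the prior and the shocks.

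### 1.1 Longitudinal Probit Set-up

In period $t=1,\dots,T$, the firm offers a price $p_{lt}\in[0,\bar p]$ to $n_l\ge1$ customers in segment $l$. Customer $i$ buys if the utility
$$U_{lti}=a_l-b_lp_{lt}+\alpha_{lt}+Z_{lti}\tag{1}$$
is positive. The $Z_{lti}$ are standard normal and the shock vectors are $\alpha_t\sim N_L(0,\Gamma)$. These variables and vectors are independent of each other and of the unknown parameter $\theta=(a,b)\in\mathbb R^{2L}$. The firm observes only the sales counts $y_{lt}$. We write $\mathbf N=\operatorname{diag}(n_l)$ and $N_T=T\sum_ln_l$.

With $V_l=(1+\Gamma_{ll})^{1/2}$, the expected revenue per customer is
$$\mathrm{rev}_l(p)=p\,\Phi\big((a_l-b_lp)/V_l\big).$$
Let $p_l^*(\theta)$ maximize it over $[0,\bar p]$. This is the price of a clairvoyant who knows $\theta$ but not the coming shock, the benchmark analysed in Section 2.3 of Bhuyan et al. (2023). A policy $\pi$ chooses prices from past sales and an independent random seed. Its Bayes regret, and the optimal Bayes regret, are
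$$\mathcal B_T(\pi)=\mathbb E\sum_{t=1}^T\sum_{l=1}^Ln_l\big[\mathrm{rev}_l(p_l^*)-\mathrm{rev}_l(p_{lt})\big],\qquad \mathcal B_T^*=\inf_\pi\mathcal B_T(\pi).$$

### 1.2 Gaussian Shrinkage Structures

Let $\gamma=N(\bar\theta,\Sigma)$, where $\Sigma$ may be singular. The prior is $\gamma$ conditioned on $\Theta=Q^L$, meaning that each pair $(a_l,b_l)$ lies in a compact rectangle $Q\subset\mathbb R\times(0,\infty)$. The firm knows the prior and $\Gamma$. Suitable choices of $\Sigma$ give a common price sensitivity, regression on fixed segment covariates, hierarchical clusters and spatially varying coefficients.

Our main example is the SAR covariance, proportional to $(I-\rho W)^{-2}$ with $0\le\rho<1$. We call $W$ a *normalized network* if it is symmetric and entrywise nonnegative, with zero diagonal and row sums at most one. It is *transitive* if the permutations that preserve $W$ act transitively on the segments.

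### 1.3 Our Contributions and Related Work

We define a quantity $\Lambda_T(\theta)$ through a convex program that balances the cost of price experiments against the pricing error they leave. Theorem 3.1 gives a policy with regret at most a constant times its prior mean. Theorem 3.2 shows that every policy has regret at least a constant times the same expectation, taken away from the boundary of $\Theta$. Both hold at every horizon, without logarithmic factors.

Theorem 3.4 evaluates the expectation for SAR priors and removes the boundary qualification. Proposition 3.6 quantifies the value of experimenting within segments, a question raised by Bhuyan et al. (2023). To our knowledge, no earlier work characterizes the order of the optimal pricing regret for a general correlated prior.

**1) Dynamic pricing with learning.** The $\sqrt T$ rate for one market is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Our lower bound builds on their observation that information about price sensitivity must be paid for in regret. Deliberate price dispersion is also central to den Boer and Zwart (2014). With $d$ covariates, Zhao, Jiang and Yu (2024) obtain the minimax rate $\sqrt{dT}$ up to logarithms.

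**2) Pooling across markets.** Bastani, Simchi-Levi and Zhu (2022), Miao et al. (2019) and Keskin, Simchi-Levi and Talwai (2021) bound regret under a shared prior, clusters and product networks, respectively. The closest model is that of Bhuyan et al. (2023). They allow drifting coefficients and time-varying covariates, which we do not. We add persistent differences between segments and retain the dependence that the shocks create among customers. We use none of their results.

**3) Prior-dependent regret.** For linear-Gaussian bandits, Zhu, Duchi and Van Roy (2026) prove prior-dependent bounds that agree up to logarithms in many regimes. Singhvi, Zou and Bhattacharjee (2026) find the exact limiting regret for an isotropic prior when the horizon is proportional to the dimension.

**4) Exploration as experimental design.** Lobo and Boyd (2003) proposed choosing exploratory prices by a convex approximation. Optimization problems describe asymptotic instance complexity in Graves and Lai (1997), and Wagenmaker, Simchowitz and Jamieson (2021) use task-weighted designs in control. Wager and Xu (2021) showed that perturbations across units can beat market-wide experiments under common shocks. Designs that assign different treatments to neighbours appear in Pokhilko et al. (2019).

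## 2 Proposed Test-Market Algorithm

### 2.1 Assumptions

Fix $\eta>0$. Let $Q^\circ$ be $Q$ with a margin $\eta$ removed on every side, and let $\Theta^\circ=(Q^\circ)^L$. Put
$$H=(\Gamma+\mathbf N^{-1})^{-1}.$$
This matrix measures what one period of sales reveals about the vector of mean utilities.

**Assumption 2.1.** For a constant $K$, every prior variance satisfies $\Sigma_{ii}\le K^2$, and $\mathbb P(\|\alpha_t\|_\infty\le K)\ge1/2$. Also $\gamma(\Theta^\circ)>0$, and $\bar p\ge1+p_l^*(\theta)$ for all $l$ and $\theta\in\Theta$.

In particular, $\Gamma_{ll}\le 3K^2$.

**Assumption 2.2.** $H\preceq\chi\operatorname{diag}(H)$ for a constant $\chi\ge1$.

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $Q,\eta,K,\bar p,\chi$, unless stated otherwise.

**Proposition 2.1.** *Under Assumption 2.2, the segments can be split into $q\le C$ groups $G_1,\dots,G_q$ such that*
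$$z^\top Hz\ge c\sum_lH_{ll}z_l^2\quad\text{whenever $z$ is supported on one group.}\tag{2}$$
*Assumption 2.2 and (2) hold in each of the following cases.*

*(i) $\Gamma$ is diagonal and traffic is arbitrary. Then $\chi=q=1$.*

*(ii) $\tau^2I\preceq\Gamma\preceq\varepsilon^{-2}\tau^2I$ with $0<\varepsilon\le 1$, and traffic is arbitrary. Then $\chi=\varepsilon^{-2}$ and $q=1$.*

*(iii) $\Gamma=\tau^2(I-\rho W)^{-2}$ for a normalized network, and $n_l=n$. Then $\chi=448$, and the two sides of any locally maximal cut of $W$ can be used as groups. With $n_e=n/(1+n\tau^2)$, we have $H\preceq4n_eI$ and $H_{ll}\ge n_e/112$.*

We call the groups *test markets*. Case (ii) covers the shocks allowed by Bhuyan et al. (2023). Case (iii) lets $\rho$ approach one.

### 2.2 Optimal Pricing

Let $m=\Phi/\phi$, and define $h:\mathbb R\to(0,\infty)$ by $h(u+m(u))=m(u)$.

**Proposition 2.2.** *We have $0<h'<1$, $h''>0$ and $(h/h')''>0$ everywhere. For $\theta\in\Theta$ and $p\in[0,\bar p]$,*
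$$p_l^*=\frac{V_l\,h(a_l/V_l)}{b_l},\qquad \mathrm{rev}_l(p_l^*)-\mathrm{rev}_l(p)\asymp(p-p_l^*)^2.$$

Let $g_l(\theta)=\nabla p_l^*(\theta)$. For a direction $v=(v^a,v^b)\in\mathbb R^{2L}$,
$$g_l^\top v=\big(h'(a_l/V_l)\,v_l^a-p_l^*v_l^b\big)/b_l.\tag{3}$$

### 2.3 The Design Problem

We read $v^\top\Sigma^{-1}v$ as the pseudo-inverse form on the range of $\Sigma$, and as $+\infty$ off that range. For $J\succeq0$, define $(\Sigma^{-1}+J)^{-1}$ by
$$g^\top(\Sigma^{-1}+J)^{-1}g=\sup_v\{2g^\top v-v^\top\Sigma^{-1}v-v^\top Jv\}.\tag{4}$$
This is the posterior covariance of an $N(0,\Sigma)$ vector after a linear Gaussian observation with information $J$. The corresponding pricing error is
$$\mathcal E(\theta;J)=\sum_ln_l\,g_l(\theta)^\top(\Sigma^{-1}+J)^{-1}g_l(\theta).$$
By (4), it is convex and nonincreasing in $J$, and $\mathcal E(\theta;J)\le s\,\mathcal E(\theta;sJ)$ for $s\ge1$.

For a price vector $p$, let $Z_pv=v^a-\operatorname{diag}(p)v^b$. For $r\in[0,\infty)^L$, define $J(p,r)$ by
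$$v^\top J(p,r)v=\|Z_pv\|_H^2+\sum_lH_{ll}\,r_l\,(v_l^b)^2,\tag{5}$$
where $\|z\|_H^2=z^\top Hz$. The first term is the information from posting $p$. The second is the information from perturbing price $l$ with variance $r_l$. For real $t\ge0$, set
$$\boxed{\ \lambda_t(\theta)=\min_{r\in[0,1]^L}\Big\{\sum_ln_lr_l+\mathcal E\big(\theta;\,tJ(p^*(\theta),r)\big)\Big\},\qquad \Lambda_T(\theta)=\sum_{t=0}^{T-1}\lambda_t(\theta).\ }\tag{6}$$
The program is convex, and $\lambda_t$ is nonincreasing in $t$.

### 2.4 Proposed Pricing Policy

**Algorithm 1 (rotating test markets).** Fix groups satisfying (2). For epochs $j=0,1,2,\dots$, let $\mathbb E_j$ and $\operatorname{Var}_j$ refer to the posterior at the start of the epoch.

1. Compute $\hat p_l=\mathbb E_jp_l^*$ and $u_l=\operatorname{Var}_j(p_l^*)/\bar p^2$.
2. Choose $r\in[0,1]^L$ to minimize $\sum_ln_lr_l+\mathbb E_j\,\mathcal E\big(\theta;2^jJ(\hat p,u+r)\big)$.
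3. Post $\hat p$ for $2^j$ periods.
4. For $i=1,\dots,q$, spend $2^j$ periods posting $\hat p_l+\sqrt{(u_l+r_l)/2}$ in each segment of $G_i$, and $\hat p_l$ elsewhere.

The policy does not need to know $T$, and it changes prices $O(\log T)$ times. Each epoch requires one convex program. Its inputs are $\hat p$, $u$ and the matrices $\mathbb E_jg_lg_l^\top$, all of which are moments under a log-concave posterior.

## 3 Theoretical Results

Assumptions 2.1 and 2.2 are in force unless stated otherwise.

### 3.1 Upper Bound for the Proposed Policy

**Theorem 3.1.** *For every $T\ge1$, Algorithm 1 has Bayes regret at most $C\,\mathbb E[\Lambda_T(\theta)]$.*

**Remark.** In case (ii) of Proposition 2.1, the condition on $\|\alpha_t\|_\infty$ can be replaced by $\max_l\Gamma_{ll}\le K^2/2$. The upper bound then gains a term $C\log(2L)\,\mathbb E\lambda_0$, which does not grow with $T$. Theorem 3.2 is unchanged.

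### 3.2 Lower Bound for Every Policy

**Theorem 3.2.** *For every $T\ge1$,*
$$\mathcal B_T^*\ge c\,\mathbb E\big[\Lambda_T(\theta)\,\mathbf 1\{\theta\in\Theta^\circ\}\big].$$

The two theorems also apply to a Gaussian prior without truncation.

**Corollary 3.3.** *Let the prior be $\gamma$ itself, and put $\Lambda_T^\circ=\mathbb E_\gamma[\Lambda_T\mathbf 1_{\Theta^\circ}]$. Then*
$$c\Lambda_T^\circ\le\mathcal B_T^*\le C\Lambda_T^\circ+\bar p\,N_T\,\gamma(\theta\notin\Theta^\circ).$$

If every pair of prior means is at least $\eta$ inside $Q^\circ$, the last probability is at most $4L\exp(-\eta^2/(2\max_i\Sigma_{ii}))$.

### 3.3 The Optimal Regret on SAR Networks

Let $n_l=n$, let $W$ be a normalized network, and put
$$\Gamma=\tau^2(I-\rho W)^{-2},\qquad S=\sigma^2(I-\rho W)^{-2},\qquad n_e=\frac n{1+n\tau^2}.$$
Under $\gamma$, let $a$ and $b$ be independent, with constant mean vectors and covariances $S_a$ and $S_b$. We consider two models.

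* **Local sensitivities:** $S_a=S_b=S$ and $0\le\tau\le\sigma$. The normalized network is arbitrary.
* **Common sensitivity:** $S_a=\sigma_0^2\mathbf 1\mathbf 1^\top+S$ and $S_b=\sigma_0^2\mathbf 1\mathbf 1^\top$, with $\sigma,\tau\ge0$. The network is transitive, and constants may depend on $\sigma_0>0$.

**Theorem 3.4.** *In either model, if $\gamma(\Theta^\circ)\ge1/2$, then*
$$\mathcal B_T^*\asymp n\sum_{t=0}^{T-1}(A_t+X_t),$$
*where*
$$A_t=\operatorname{tr}(S_a^{-1}+tH)^{-1},\qquad X_t=\min_{r\in[0,1]^L}\Big\{\sum_lr_l+\operatorname{tr}\big(S_b^{-1}+tn_e\operatorname{diag}(r)\big)^{-1}\Big\}.$$
*Algorithm 1 attains this order. The constants do not depend on $W,\rho,\sigma,\tau,n,L$ or $T$.*

Here $A_t$ is the cost of learning preferences and $X_t$ is the cost of learning price sensitivities. With a common sensitivity, $X_t\asymp L/\sqrt{1+tn_eL}$. With local sensitivities on a transitive network, convexity and symmetry allow a constant $r$. If $s_1,\dots,s_L$ are the eigenvalues of $S$, then
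$$X_t=\min_{0\le r\le1}\Big\{Lr+\sum_j\frac{s_j}{1+tn_e\,r\,s_j}\Big\}.\tag{7}$$

When $\rho$ is bounded away from one, the formula has the same order as at $\rho=0$. Thus, in these models, autocorrelation changes the order of the optimal regret only near the critical value.

### 3.4 Sub-optimality of Unshrunken and Uniform Policies

Call a policy *unshrunken* if its price in each segment depends only on the seed and that segment's past sales. In this sense the stochastic gradient policy of Bhuyan et al. (2023) is unshrunken, since it updates each segment separately. Call a policy *uniform* if, in each period, it posts the same price in all segments.

**Proposition 3.5.** *Suppose $\gamma(\Theta^\circ)\ge1/2$ and $\operatorname{Cov}_\gamma(a_l,b_l)\succeq\sigma_0^2I_2$ for all $l$. Let $c$ depend also on $\sigma_0$.*

*(i) Every unshrunken policy has $\mathcal B_T(\pi)\ge c\sum_ln_l\sqrt{T(\Gamma_{ll}+1/n_l)}$.*

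*(ii) If all segments share the same $(a_l,b_l)$ and $V_l$, every uniform policy has $\mathcal B_T(\pi)\ge c\,(\sum_ln_l)\sqrt{T/(\mathbf 1^\top H\mathbf 1)}$.*

In the setting of (ii), Thompson sampling with the exact posterior is uniform.

Finally, consider a firm that may quote a different price to each customer and observe each purchase.

**Proposition 3.6.** *If all $n_l\ge2$, Theorems 3.1 and 3.2 hold for this firm with $H_{ll}$ replaced by $n_l$ in the second term of (5). Assumption 2.2 is not needed.*

## 4 Outline of Proofs and Overview of Techniques

### 4.1 Proof Sketch of Theorem 3.1

The design in (6) depends on the unknown $\theta$. Algorithm 1 can instead acquire the posterior average of its information matrix. The perturbation $u$ compensates for not knowing $p^*$, and the test markets keep perturbations in different segments from being confounded. The next lemma shows that averaging loses only a constant, even though the direction $g_l$ also depends on $\theta$.

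**Lemma 4.1.** *Let $\theta$ have a log-concave law on $\Theta$. Let $J(\theta)\succeq0$ be bounded and measurable, with mean $\bar J$. Then*
$$\mathbb E\,\mathcal E(\theta;\bar J)\le C\,\mathbb E\,\mathcal E(\theta;J(\theta)).$$

The Brascamp–Lieb inequality, applied jointly to the parameter and the shocks, then converts information into posterior variance. No union bound over segments is needed.

### 4.2 Proof Sketch of Theorem 3.2

We first bound the information in one period.

**Lemma 4.2.** *Let $f(y\mid u)$ be the probability of the sales vector $y$ when the mean utilities are $u\in\mathbb R^L$. Then $-\nabla_u^2\log f(y\mid u)\preceq H$ for all $y$ and $u$.*

The usual van Trees inequality averages information over the prior, which would erase the dependence of (6) on $\theta$. We use an inequality that holds separately for each history.

**Lemma 4.3.** *Let $\mu(d\theta)\propto e^{-U(\theta)}\mathbf 1_\Theta(\theta)\,\gamma(d\theta)$, where $\nabla^2U\preceq J$ for a fixed $J\succeq0$. For every $l$ and $p\in[0,\bar p]$,*
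$$\mathbb E_\mu(p_l^*-p)^2\ge c\,\mathbb E_\mu\big[\mathbf 1_{\Theta^\circ}\,g_l^\top(\Sigma^{-1}+J)^{-1}g_l\big].$$

A policy's realized price errors define a feasible design in (6). A change of time variable ensures that these errors are charged only a bounded number of times.

### 4.3 Proof Sketch of Theorem 3.4

Optimal prices differ across segments, and these differences act as free experiments. For a SAR covariance, the resolvent of $S^{-1/2}$ is, after scaling, a substochastic matrix. This lets us bound the free information by that of an explicit experiment, whose expected cost is already of the claimed order.

## 5 Worked Examples

The calculations for this section are in Appendix C.7.

**Set-up 1: common parameters and SAR shocks.** Take the common-sensitivity model with $\sigma=0$ and $W\mathbf 1=\mathbf 1$. This is the model of Bhuyan et al. (2023) with fixed coefficients, a constant covariate and shocks independent over time. Under the assumptions of Theorem 3.4,
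$$\mathcal B_T^*\asymp nL+\Big(1+\frac{n\tau^2}{(1-\rho)^2}\Big)\log T+\sqrt{N_T(1+n\tau^2)}.\tag{8}$$
Autocorrelation affects only the logarithmic term. For large $T$, the policy classes compare as follows.

| Policy class | Regret |
|---|---|
| Optimal, individual prices ($n\ge2$) | $\asymp\sqrt{N_T}$ |
| Optimal, segment prices | $\asymp\sqrt{N_T(1+n\tau^2)}$ |
| Uniform, including Thompson sampling | $\ge c\sqrt{N_T(1+n\tau^2/(1-\rho)^2)}$ |
| Unshrunken | $\ge c\sqrt{LN_T(1+n\Gamma_{11})}$ |

Experimenting within segments is therefore worth a factor of order $\sqrt{1+n\tau^2}$.

**Set-up 2: a market-wide shock.** In Set-up 1, take the complete graph, $n\ge\log L$, $\tau^2=1/n$ and $1-\rho=(nL)^{-1/2}$. Then $\Gamma\preceq\mathbf 1\mathbf 1^\top+I/n$, so the shock condition holds with an absolute $K$. For large $T$, the optimal regret is of order $\sqrt{nLT}$. Thompson sampling incurs at least $c\,nL\sqrt T$, which is larger by a factor of order $\sqrt{nL}$.

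**Set-up 3: near-critical lattices.** Let $W$ be the simple random walk on $(\mathbb Z/M\mathbb Z)^D$, with $M\ge3$ and $D\in\{1,2,3\}$. Take local sensitivities with
$$\tau=0,\qquad\rho=1-M^{-2},\qquad\sigma^2=\sigma_1^2M^{D-4}.$$
Fix the prior mean in the interior of $Q^\circ$, and let $\sigma_1>0$ be a small enough constant. Then, uniformly in $M$, $n$ and $T$,
$$\mathcal B_T^*\asymp nL+\min\big\{N_T^{4/(8-D)},\ \sqrt{LN_T}\big\}.\tag{9}$$
The term $nL$ is the cost of the first period. The exponent $4/(8-D)$ applies until $N_T=M^{8-D}$. Every unshrunken policy pays at least $c\sqrt{LN_T}$. For example, with $D=2$, $n=1$ and $T=\sqrt L$, the optimal regret is of order $L$, while unshrunken policies pay at least $cL^{5/4}$.

## 6 Discussion and Future Work

The program (6) describes both the value of a shrinkage structure and where the firm should experiment. It separates two effects of a network. Correlation in persistent demand reduces what must be learned. Correlation in shocks makes market-wide experiments inefficient, and test markets remove that inefficiency from the leading term in (8).

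Several questions remain. For a general truncated prior, our bounds need not match if the boundary layer dominates $\mathbb E\Lambda_T$. The covariances are assumed known. The test markets are explicit in cases (i)–(iii) of Proposition 2.1, but in general we prove only their existence. Finally, each component of demand is either permanent or independent over time, and we do not have an analogue of (6) for drifting parameters.

## A Organization of the Appendix

Appendix B proves the three theorems, and Appendix C proves the remaining statements. We use the following published results.

* **Prékopa (1973).** Affine images of log-concave laws are log-concave.
* **Borell (1974).** Under a log-concave law, every affine function $\ell$ satisfies $\|\ell\|_4\le C\|\ell\|_1$, with $C$ absolute.
* **Brascamp and Lieb (1976); see Bobkov and Ledoux (2000).** For a density proportional to $e^{-\Psi}$ on an open convex set, with $\nabla^2\Psi\succ0$, smooth functions satisfy $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\Psi)^{-1}\nabla f]$.
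* **Sampford (1953).** $0<-(\log\Phi)''<1$.
* **Marcus, Spielman and Srivastava (2015).** For each $\delta>0$ there is $q(\delta)$ with the following property. The indices of any symmetric matrix $Y$ with zero diagonal can be split into $q(\delta)$ groups whose principal blocks have norm at most $\delta\|Y\|$.

We also use three elementary facts. Completing the square gives
$$\|z\|_H^2=\min_\omega\big\{|\omega|^2+\|z+\Gamma^{1/2}\omega\|_{\mathbf N}^2\big\}.\tag{10}$$
Assumption 2.2 gives, for any price vectors $p,p'$,
$$\|Z_pv\|_H^2\le2\|Z_{p'}v\|_H^2+2\chi\sum_lH_{ll}(p_l-p_l')^2(v_l^b)^2.\tag{11}$$
Finally, for fixed $J$ and $l$ there are at most two vectors $v_i$, independent of $\theta$, such that
$$v_i^\top(\Sigma^{-1}+J)v_i=1,\qquad g_l^\top(\Sigma^{-1}+J)^{-1}g_l=\sum_i(g_l^\top v_i)^2.\tag{12}$$
To see this, put $\mathsf C=(\Sigma^{-1}+J)^{-1}$. By (3), the vectors $\mathsf C^{1/2}g_l(\theta)$ span a space of dimension at most two. Take an orthonormal basis $e_i$ of that space and set $v_i=\mathsf C^{1/2}e_i$.

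## B Detailed Proofs of the Theorems

### B.1 Proof of Theorem 3.1

Let $\varepsilon_j=\sum_ln_l\operatorname{Var}_j(p_l^*)$, and let $\mu_j$ be the optimal value in step 2 of the algorithm.

**The posterior.** Write $\theta=\bar\theta+\Sigma^{1/2}w$ and $\alpha_s=\Gamma^{1/2}\omega_s$. Given the first $t$ periods, $(w,\omega_1,\dots,\omega_t)$ has density proportional to $e^{-\Psi}$ on the convex set $\{\theta\in\Theta\}$, where
$$\Psi=\tfrac12|w|^2+\sum_{s\le t}\Big[\tfrac12|\omega_s|^2+\ell_s\big(Z_{p_s}\theta+\Gamma^{1/2}\omega_s\big)\Big],$$
$$\ell_s(u)=-\sum_l\big[y_{ls}\log\Phi(u_l)+(n_l-y_{ls})\log\Phi(-u_l)\big].$$
Adaptive pricing adds no factor, because prices are functions of the observed history. Sampford's inequality gives $0\preceq\nabla^2\ell_s\preceq\mathbf N$. Hence the posterior of $\theta$ is log-concave.

Call period $s$ *good* if $\|\alpha_s\|_\infty\le K$. In a good period the coordinates of the argument of $\ell_s$ are bounded, so $\nabla^2\ell_s\succeq\kappa\mathbf N$ for a constant $\kappa\in(0,1)$.

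**The value of the design.** Choose a minimizer $r(\theta)$ of (6) at $t=2^j$. It can be chosen measurably, since the objective is continuous on a compact set. Put $\bar r=\mathbb E_jr(\theta)$. By (11),
$$\mathbb E_jJ\big(p^*(\theta),r(\theta)\big)\preceq2\chi\bar p^2J(\hat p,u+\bar r).$$
The vector $\bar r$ is feasible in step 2, so Lemma 4.1 gives
$$\mu_j\le C\,\mathbb E_j\lambda_{2^j}(\theta).\tag{13}$$

**The information in an epoch.** Let $p^{(0)}=\hat p,p^{(1)},\dots,p^{(q)}$ be the prices in the $q+1$ blocks of epoch $j$. For $i\ge1$, the vector $(Z_{p^{(i)}}-Z_{\hat p})v$ is supported on $G_i$. By (2),
$$c\sum_{l\in G_i}H_{ll}(u_l+r_l)(v_l^b)^2\le2\|Z_{p^{(i)}}v\|_H^2+2\|Z_{\hat p}v\|_H^2.$$
Summing over $i$ and using $q\le C$ yields
$$\sum_{i=0}^qZ_{p^{(i)}}^\top HZ_{p^{(i)}}\succeq c\,J(\hat p,u+r).\tag{14}$$

**The next posterior variance.** Evaluate $\nabla^2\Psi$ in a direction $(\dot w,\dot\omega_1,\dots,\dot\omega_t)$ and minimize over the $\dot\omega_s$. By (10), the result is at least
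$$|\dot w|^2+\kappa\sum_{s\text{ good}}\|Z_{p_s}\Sigma^{1/2}\dot w\|_H^2.$$
Apply the Brascamp–Lieb inequality to each $p_l^*$ at the end of epoch $j$, and then average over the data. This gives
$$\mathbb E\varepsilon_{j+1}\le\mathbb E\,\mathcal E\Big(\theta;\ \kappa\sum_{s\text{ good}}Z_{p_s}^\top HZ_{p_s}\Big),\tag{15}$$
where the expectation is under the true joint law of the parameter, shocks and sales. With no data, the same argument gives $\varepsilon_0\le\mathbb E\lambda_0$.

By Hoeffding's inequality, every block of epoch $j$ has at least $2^j/4$ good periods, except on an event of probability at most $(q+1)e^{-2^j/8}$. That event is independent of $\theta$. On it, bound the integrand in (15) by $\mathcal E(\theta;0)=\lambda_0(\theta)$. Off it, use (14). We obtain
$$\mathbb E\varepsilon_{j+1}\le C\,\mathbb E\mu_j+(q+1)e^{-2^j/8}\,\mathbb E\lambda_0.\tag{16}$$

**Summation.** By Proposition 2.2, each period of epoch $j$ has conditional expected regret at most $C(\varepsilon_j+\mu_j)$. Epoch $j$ starts by time $T$ only if $2^j\le T$. Since $\sum_j2^je^{-2^j/8}<\infty$, inequalities (13) and (16) bound the total regret by
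$$C\,\mathbb E\lambda_0+C\sum_{j:\,2^j\le T}2^j\,\mathbb E\lambda_{2^j}.$$
As $\lambda_t$ is nonincreasing, this is at most $C\,\mathbb E\Lambda_T$. ∎

**Proof of the remark.** Call the pair $(l,s)$ good if $|\alpha_{ls}|\le K$, an event of probability at least $1/2$. Since $\Gamma\preceq\varepsilon^{-2}\tau^2I$, minimizing over $\dot\omega_s$ leaves at least
$$\kappa\varepsilon^2\sum_{l:\,(l,s)\text{ good}}\frac{z_l^2}{\tau^2+1/n_l},\qquad z=Z_{p_s}\Sigma^{1/2}\dot w.$$
Also $H\preceq(\tau^2I+\mathbf N^{-1})^{-1}$. Require $2^j/4$ good periods for every segment in each block. Then (16) holds with failure probability $\min\{1,2Le^{-2^j/8}\}$. These probabilities, weighted by $2^j$, sum to $O(\log 2L)$. The lower bound below uses the shock condition only to bound $V_l$. ∎

### B.2 Proof of Theorem 3.2

Fix a policy. Define the random quantities
$$e_l=\bar p^{-2}\sum_{s\le T}(p_{ls}-p_l^*)^2,\qquad r_l^{(y)}=\min\{1,e_l/y\},\qquad F(y)=\mathcal E\big(\theta;\,yJ(p^*,r^{(y)})\big)$$
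for real $y>0$, and set $F(0)=\lambda_0(\theta)$. Since $yr_l^{(y)}$ is nondecreasing, $F$ is nonincreasing. Proposition 2.2 gives
$$\mathcal B_T(\pi)\ge c\,\mathbb E\sum_ln_le_l.\tag{17}$$

Condition on the seed and the first $t$ periods. By Lemma 4.2, the posterior satisfies the hypothesis of Lemma 4.3 with $J=I_t:=\sum_{s\le t}Z_{p_s}^\top HZ_{p_s}$. The next price vector is fixed by the conditioning. Hence the expected regret in period $t+1$ is at least $c\,\mathbb E[\mathbf 1_{\Theta^\circ}\mathcal E(\theta;I_t)]$.

We have $\sum_{s\le t}(p_{ls}-p_l^*)^2\le\bar p^2\min\{t,e_l\}$. So (11) gives $I_t\preceq2\chi\bar p^2\,tJ(p^*,r^{(t)})$ for $t\ge1$, and therefore
$$\mathcal B_T(\pi)\ge c\,\mathbb E\Big[\mathbf 1_{\Theta^\circ}\sum_{t=0}^{T-1}F(t)\Big].\tag{18}$$

It remains to compare these quantities with $\Lambda_T$ on each sample path. For $0<x\le y$, using $r^{(y)}$ in (6) gives
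$$\lambda_x\le\frac1y\sum_ln_le_l+\frac yxF(y).$$
Take $y=\sqrt{xT}$. Then $\int_0^Tdx/y=2$ and $(y/x)\,dx=2\,dy$. By monotonicity of $\lambda$ and $F$,
$$\Lambda_T\le\lambda_0+\int_0^T\lambda_x\,dx\le F(0)+2\sum_ln_le_l+2\int_0^TF(y)\,dy\le2\sum_ln_le_l+3\sum_{t=0}^{T-1}F(t).$$
Multiply by $\mathbf 1_{\Theta^\circ}$, take expectations, and use (17) and (18). ∎

### B.3 Proof of Theorem 3.4

By Theorems 3.1 and 3.2, it suffices to prove, for each $t$,
$$\sup_\Theta\lambda_t\le Cn(A_t+X_t),\qquad\mathbb E_\gamma[\lambda_t\mathbf 1_{\Theta^\circ}]\ge cn(A_t+X_t).$$
For $t=0$, both follow from (3) and the independence of $a$ and $b$. Let $t\ge1$, and write
$$x=tn_e,\qquad P=\operatorname{diag}(p^*),\qquad Z=Z_{p^*},\qquad y=\lambda_t(\theta)/n.$$

**Step 1: upper bound.** Let $r$ attain $X_t$. The matrix $(\Sigma^{-1}+tJ(p^*,r))^{-1}$ is the posterior covariance of $v\sim N(0,\Sigma)$ given
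$$Y=v^a-Pv^b+N(0,(tH)^{-1}),\qquad Y_l'=(tH_{ll}r_l)^{1/2}v_l^b+N(0,1),$$
with independent noises. Its trace is at most the mean squared error of any estimator of $v$.

The estimator $\hat v^b=\mathbb E[v^b\mid Y']$ has error at most $CX_t$, because $H_{ll}\ge n_e/112$. Let $\Omega=S_a(S_a+(tH)^{-1})^{-1}$. Since $S_a$ and $H$ commute, $\|\Omega\|\le1$. The vector $\Omega(Y+Pv^b)$ estimates $v^a$ with error $A_t$. Hence $\Omega(Y+P\hat v^b)$ has error at most $2A_t+CX_t$. The coefficients in (3) are bounded, so $y\le C(A_t+X_t)$.

**Step 2: reduction to sensitivities.** Now let $r$ attain $\lambda_t(\theta)$. Restricting (4) to $v^b=0$ shows that $y\ge cA_t$. Put
$$\mathsf C=\big(\Sigma^{-1}+xZ^\top Z+x\operatorname{diag}(0,r)\big)^{-1}.$$
Since $H\preceq4n_eI$, we have $y\ge\sum_lr_l+\frac14\sum_lg_l^\top\mathsf Cg_l$. By (3), with $h'$ evaluated at $a_l/V_l$,
$$(1-h')\,p_l^*\,v_l^b=h'\,(Zv)_l-b_l\,g_l^\top v.$$
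The coefficient $(1-h')p_l^*$ is at least $c$. So the $b$-block of $\mathsf C$ satisfies
$$\operatorname{tr}\mathsf C_{bb}\le Cy+C\operatorname{tr}(Z\mathsf CZ^\top).$$

The last trace is at most the error of any estimator of $Zv$ from $Zv+N(0,I/x)$. Let $E$ be the span of the eigenvectors of $S_a$ with eigenvalue above $1/x$, and project the observation onto $E+PE$. The noise contributes at most $2\dim(E)/x$. Since $S_b\preceq S_a$, the expected squared bias is at most $C$ times the sum of the remaining eigenvalues. Thus
$$\operatorname{tr}(Z\mathsf CZ^\top)\le C\operatorname{tr}(S_a^{-1}+xI)^{-1}\le CA_t\le Cy.$$
Integrating out $v^a$ gives an explicit form for $\mathsf C_{bb}$. With $R=(S_a+I/x)^{-1}$, we have shown
$$A_t+\sum_lr_l+\operatorname{tr}\big(S_b^{-1}+PRP+x\operatorname{diag}(r)\big)^{-1}\le Cy.\tag{19}$$

**Step 3: a substochastic kernel.** Define
$$\Pi=\sigma\sqrt x\,\big[(1+\sigma\sqrt x)I-\rho W\big]^{-1}.$$
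Its Neumann series shows that $\Pi$ is symmetric and entrywise nonnegative, with row sums at most one. On an eigenvector of $S$ with eigenvalue $s_j$, the matrix $I-\Pi$ has eigenvalue $1/(1+\sqrt{xs_j})$. Hence
$$(S+I/x)^{-1}\preceq2x(I-\Pi)^2,\qquad x(I-\Pi)^2\preceq S^{-1}.\tag{20}$$
With $k_l=1-\sum_j\Pi_{lj}\ge0$, every $z\in\mathbb R^L$ satisfies
$$\sum_{l,j}\Pi_{lj}(z_l-z_j)^2+2\sum_lk_lz_l^2=2z^\top(I-\Pi)z.\tag{21}$$

**Step 4: local sensitivities.** The case $\sigma=0$ is trivial, so assume $\sigma>0$. Put $d_j=\sum_l\Pi_{lj}(p_l^*-p_j^*)^2\le\bar p^2$. The $l$-th entry of $(I-\Pi)Pz-P(I-\Pi)z$ is $\sum_j\Pi_{lj}(p_l^*-p_j^*)z_j$. By Cauchy–Schwarz, this vector has squared norm at most $\sum_jd_jz_j^2$. With (20), this gives
$$PRP\preceq4\bar p^2S^{-1}+4x\operatorname{diag}(d).$$
For $\delta\in(0,1]$, the design $\delta(r+d/\bar p^2)/2$ is feasible for $X_t$. So (19) yields, for all $\theta\in\Theta$,
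$$X_t\le\delta\sum_jd_j+Cy/\delta.\tag{22}$$

We next bound the mean of $\sum_jd_j$. The price $p_l^*$ is a fixed Lipschitz function of $(a_l,b_l,V_l)$. Since $\Gamma\preceq S$,
$$(V_l-V_j)^2\le\mathbb E(\alpha_{lt}-\alpha_{jt})^2\le\mathbb E_\gamma(a_l-a_j)^2.$$
The prior means are constant, so (21) gives
$$\mathbb E_\gamma\Big[\mathbf 1_\Theta\sum_jd_j\Big]\le C\operatorname{tr}\big((I-\Pi)S\big)=C\sum_j\frac{s_j}{1+\sqrt{xs_j}}.\tag{23}$$

We claim that the right side is at most $CX_t$. For any design $r'$, write $D=xS^{1/2}\operatorname{diag}(r')S^{1/2}$ in an eigenbasis of $S$. Then
$$K^2\sum_lr_l'\ge\sum_j\frac{D_{jj}}x,\qquad\operatorname{tr}\big(S^{-1}+x\operatorname{diag}(r')\big)^{-1}\ge\sum_j\frac{s_j}{1+D_{jj}}.$$
For each $j$, one of the two summands is at least $s_j/(1+\sqrt{xs_j})$: the first if $D_{jj}\ge\sqrt{xs_j}$, and the second otherwise. This proves the claim.

Integrating (22) over $\Theta^\circ$ now gives
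$$X_t/2\le C\delta X_t+(C/\delta)\,\mathbb E_\gamma[y\mathbf 1_{\Theta^\circ}].$$
Take $\delta$ to be a small constant. Together with $y\ge cA_t$, this proves the lower bound.

**Step 5: common sensitivity.** Write $a=a_0\mathbf 1+\xi$ and $b=b_0\mathbf 1$, where $\xi\sim N(0,S)$ and $a_0,b_0$ have variance $\sigma_0^2$. By transitivity, all $V_l$ are equal. On $\Theta^\circ\cap\{|a_0|\le C\}$ we can write $p_l^*=p_0+\psi(\xi_l)$. Here $p_0$ is bounded, $\psi(0)=0$, and $\psi',\psi''$ are bounded on the convex hull of $0,\xi_1,\dots,\xi_L$. Taylor's theorem gives
$$\big|\big((I-\Pi)\psi(\xi)\big)_l\big|\le C\big|\big((I-\Pi)\xi\big)_l\big|+C\zeta_l,\qquad\zeta_l=\sum_j\Pi_{lj}(\xi_l-\xi_j)^2+k_l\xi_l^2.$$
Each $\zeta_l$ is a nonnegative Gaussian quadratic form, so $\mathbb E\zeta_l^2\le3(\mathbb E\zeta_l)^2$. By transitivity and (21), $\mathbb E\zeta_l\le2\operatorname{tr}((I-\Pi)S)/L$. Cauchy–Schwarz and $\operatorname{tr}S\le LK^2$ then give
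$$\sum_l\mathbb E\zeta_l^2\le12K^2\operatorname{tr}\big((I-\Pi)^2S\big).$$
Moreover,
$$\mathbb E|(I-\Pi)\xi|^2=\operatorname{tr}\big((I-\Pi)^2S\big)\le\sum_j\frac{s_j}{1+xs_j}\le4A_t.$$

We have $\mathbf 1^\top R\mathbf 1\le\sigma_0^{-2}$, and $R\preceq2x(I-\Pi)^2$ by (20). By Markov's inequality, with Gaussian probability at least $1/4$ both $\theta\in\Theta^\circ$ and $p^{*\top}Rp^*\le C(1+xA_t)$ hold. On this event, (19) gives
$$Cy\ge\frac L{\sigma_0^{-2}+p^{*\top}Rp^*+x\sum_lr_l}\ge\frac{cL}{1+xy}.$$
Thus $y\ge cL/\sqrt{1+xL}$. Since
$$X_t=\min_{0\le e\le L}\Big\{e+\frac L{\sigma_0^{-2}+xe}\Big\}\asymp\frac L{\sqrt{1+xL}},$$
the proof is complete. ∎

## C Proofs of the Remaining Results

### C.1 Proof of Proposition 2.1

Let $D=\operatorname{diag}(H)$. The matrix $D^{-1/2}HD^{-1/2}-I$ has zero diagonal and norm at most $\chi$. The Marcus–Spielman–Srivastava theorem with $\delta=1/(2\chi)$ gives (2) with $c=1/2$.

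Case (i) is immediate. In case (ii), both $H$ and its diagonal lie between $\varepsilon^2(\tau^2I+\mathbf N^{-1})^{-1}$ and $(\tau^2I+\mathbf N^{-1})^{-1}$.

In case (iii), the spectrum of $W$ lies in $[-1,1]$. So $\Gamma\succeq\tau^2I/4$ and $H\preceq4n_eI$. In a locally maximal cut, each vertex has at most half of its edge weight on its own side. A unit vector $z$ supported on one side therefore has $z^\top Wz\le1/2$. By Markov's inequality, its spectral measure gives mass at least $1/7$ to $[-1,3/4]$. On that part of the spectrum, $H\succeq(n_e/16)I$. Hence $z^\top Hz\ge n_e/112$. This applies in particular to coordinate vectors, and all the claims follow. ∎

### C.2 Proof of Proposition 2.2

Since $m(u)=\int_0^\infty e^{us-s^2/2}\,ds$, all derivatives of $m$ are positive. So $u\mapsto u+m(u)$ is an increasing bijection of $\mathbb R$, and
$$h'=\frac{m'}{1+m'},\qquad h''=\frac{m''}{(1+m')^3},\qquad\Big(\frac h{h'}\Big)'=1-\frac{mm''/(m')^2}{1+m'}.$$
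To prove $(h/h')''>0$, it suffices to show that $mm''/(m')^2$ is nonincreasing.

The density proportional to $e^{us-s^2/2}$ on $(0,\infty)$ has mean $\nu_u=m'(u)/m(u)$, which is strictly increasing in $u$. Rescale it to have mean one. The resulting density $f_u(x)\propto\exp(u\nu_ux-\nu_u^2x^2/2)$ has second moment $mm''/(m')^2$. For $u'>u$,
$$0\le\int(f_{u'}-f_u)\log\frac{f_{u'}}{f_u}=-\frac{\nu_{u'}^2-\nu_u^2}2\int x^2(f_{u'}-f_u),$$
as required.

Finally, with $u=(a_l-b_lp)/V_l$,
$$\mathrm{rev}_l'(p)=\phi(u)\,\big[m(u)-b_lp/V_l\big].$$
The bracket is strictly decreasing in $p$ and vanishes at $V_lh(a_l/V_l)/b_l$, which lies in $(0,\bar p)$ by Assumption 2.1. On $Q\times[0,\bar p]$, its derivative lies in $[-C,-c]$, and $\phi(u)\asymp1$. Integrating from $p_l^*$ to $p$ proves the last claim. ∎

### C.3 Proof of Lemma 4.1

We first show that, for every fixed $v$,
$$\|g_l^\top v\|_2\le C\|g_l^\top v\|_1.\tag{24}$$
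Drop the index $l$ and put $k(a)=V\,(h/h')(a/V)$. By (3), $g^\top v=(h'/b^2)f$, where $f(a,b)=v^ab-v^bk(a)$. On $Q$, we have $h'/b^2\asymp1$ and $k''\asymp1$. So it suffices to prove (24) for $f$.

Let $X,Y$ be independent copies of $(a,b)$. Their law is log-concave. Unless it is a point mass, it has a log-concave density $\varrho$ on an affine space of dimension $d\le2$. The density of $(X+Y)/2$ at $z$ is
$$2^d\int\varrho(z+w)\varrho(z-w)\,dw\le2^d\varrho(z)\int\sqrt{\varrho(z+w)\varrho(z-w)}\,dw\le4\varrho(z).$$
Strong convexity of $k$ therefore gives
$$c\,|v^b|\operatorname{Var}(a)\le\mathbb E\big|f(X)+f(Y)-2f\big(\tfrac{X+Y}2\big)\big|\le10\|f\|_1.$$
Let $\ell$ be the affine function tangent to $f$ at the mean. By Taylor's theorem and Borell's inequality,
$$\|f-\ell\|_2\le C|v^b|\,\|a-\mathbb Ea\|_4^2\le C|v^b|\operatorname{Var}(a)\le C\|f\|_1.$$
Also $\|\ell\|_2\le C\|\ell\|_1\le C\|f\|_1+C\|f-\ell\|_1$. This proves (24).

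Now take the vectors $v_i$ in (12) for $\bar J$. By (24) and Cauchy–Schwarz,
$$\mathbb E(g_l^\top v_i)^2\le C\big(\mathbb E|g_l^\top v_i|\big)^2\le C\,\mathbb E\big[v_i^\top(\Sigma^{-1}+J(\theta))v_i\big]\;\mathbb E\big[g_l^\top(\Sigma^{-1}+J(\theta))^{-1}g_l\big].$$
The first expectation on the right equals one. Sum over $i$, and then over $l$ with weights $n_l$. ∎

### C.4 Proof of Lemma 4.2

As a function of $u$,
$$f(y\mid u)\propto\int\exp\big\{-\tfrac12|\omega|^2-\ell(u+\Gamma^{1/2}\omega)\big\}\,d\omega,$$
where $\ell$ is as in Appendix B.1 and $\nabla^2\ell\preceq\mathbf N$. Fix $z$, and let $\omega_z$ attain the minimum in (10). In the integral for $f(y\mid u+sz)$, substitute $\omega+s\omega_z$ for $\omega$. For each $\omega$, the negative of the exponent then has second derivative in $s$ at most $\|z\|_H^2$.

Thus $e^{s^2\|z\|_H^2/2}f(y\mid u+sz)$ is an integral of log-convex functions of $s$. By Hölder's inequality it is log-convex, which is the claim. ∎

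### C.5 Proof of Lemma 4.3

We start with an elementary bound. Suppose $\beta\le f''\le C_0\beta$ on $[0,1]$ for some $\beta\ge0$. Integrating
$$f(s)-2f(s+\tfrac13)+f(s+\tfrac23)\ge\beta/9$$
over $[0,1/3]$ gives $\beta\le54\int_0^1|f|$. Integrating $|f(s+\frac12)-f(s)|\ge(|f'(0)|-C_0\beta)/2$ over $[0,1/2]$ then gives
$$f'(0)^2\le(4+54C_0)^2\int_0^1f^2.\tag{25}$$

By (12), it suffices to prove
$$\mathbb E_\mu\big[\mathbf 1_{\Theta^\circ}(g_l^\top v)^2\big]\le C\,\mathbb E_\mu(p_l^*-p)^2$$
for a fixed $v$ with $v^\top(\Sigma^{-1}+J)v=1$. Such a $v$ has $\|v\|_\infty\le K$.

Disintegrate $\mu$ along lines parallel to $v$. On a line $\theta_0+sv$, let $I$ and $I^\circ$ be the intervals of $s$ corresponding to $\Theta$ and $\Theta^\circ$. The conditional density is proportional to $e^{-\psi}\mathbf 1_I$, with $\psi''\le1$. Along the line, put
$$f=b_l(p_l^*-p)=V_l\,h(a_l/V_l)-p\,b_l.$$
On $I$, Proposition 2.2 gives $f''\asymp(v_l^a)^2$. Also $f^2\asymp(p_l^*-p)^2$ and $(g_l^\top v)^2\le C\big((f')^2+f^2\big)$.

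Let $s_0=\min\{1,\eta/K\}$ and $s\in I^\circ$. Both $[s-s_0,s]$ and $[s,s+s_0]$ lie in $I$. On one of them $\psi'(s)(s'-s)\le0$, so $\psi(s')\le\psi(s)+1/2$ throughout. Applying (25) on that interval, after rescaling, gives
$$f'(s)^2e^{-\psi(s)}\le C\int_{s-s_0}^{s+s_0}f^2e^{-\psi}.$$
Integrating over $s\in I^\circ$ yields $\int_{I^\circ}(f')^2e^{-\psi}\le C\int_If^2e^{-\psi}$. Averaging over lines completes the proof. ∎

### C.6 Proofs of Corollary 3.3 and Propositions 3.5 and 3.6

**Corollary 3.3.** Regret is nonnegative, so the regret under $\gamma$ is at least $\gamma(\Theta)$ times the regret under $\gamma(\cdot\mid\Theta)$. Theorem 3.2 gives the lower bound. For the upper bound, run Algorithm 1 with the prior $\gamma(\cdot\mid\Theta^\circ)$. The proof of Theorem 3.1 uses no margin, so it applies to the rectangle $Q^\circ$. Outside $\Theta^\circ$, the regret is at most $\bar p$ per customer. ∎

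**Proposition 3.5.** For (i), fix $l$, and condition only on the seed and the first $t$ sales counts of segment $l$. Put
$$H_0=(\Gamma_{ll}+1/n_l)^{-1}\ge c,\qquad e=\sum_{s\le T}(p_{ls}-p_l^*)^2.$$
By Lemma 4.2 for one segment, Lemma 4.3 applies with $v^\top Jv=H_0\sum_{s\le t}(v_l^a-p_{ls}v_l^b)^2$.

The covariance assumption provides a vector $v$ with $(v_l^a,v_l^b)=(p_l^*,1)$ and $v^\top\Sigma^{-1}v\le C$. By (3), $|g_l^\top v|\ge c$. Hence $g_l^\top(\Sigma^{-1}+J)^{-1}g_l\ge c/(1+H_0e)$. Summing over $t$ and using Markov's inequality,
$$\mathbb Ee\ge cT\,\mathbb E\frac{\mathbf 1_{\Theta^\circ}}{1+H_0e}\ge\frac{cT}{1+H_0\,\mathbb Ee}.$$
So $\mathbb Ee\ge c\sqrt{T/H_0}$, and Proposition 2.2 gives (i).

For (ii), condition on all past sales and use $v=(p_1^*\mathbf 1,\mathbf 1)$. The same argument applies with $H_0=\mathbf 1^\top H\mathbf 1$. By Cauchy–Schwarz, $H_0\ge1/(H^{-1})_{11}\ge c$. ∎

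**Proposition 3.6.** Treat each of the $n_l$ customer positions in segment $l$ as a segment with unit traffic. These positions share their parameters and their shock. Let $H'$ be the new matrix $H$.

Then $H'\preceq I$. Each position shares its shock with another, so (10) gives $H_{ii}'\ge\min_z\{(1+z)^2+z^2\}=1/2$. Thus Assumption 2.2 holds with $\chi=2$.

On vectors that are constant within the original segments, (10) shows that the forms $H'$ and $H$ agree. A design with average $r_l$ over segment $l$ costs $n_lr_l$. Its coefficient on $(v_l^b)^2$ in (5) lies between $n_lr_l/2$ and $n_lr_l$. Apply Theorems 3.1 and 3.2 to the refined model. ∎

### C.7 Calculations for Section 5

**Set-ups 1 and 2.** Here
$$H_0:=\mathbf 1^\top H\mathbf 1=\frac{nL}{1+n\tau^2/(1-\rho)^2},\qquad A_t=\frac L{\sigma_0^{-2}+tH_0},\qquad X_t\asymp\frac L{\sqrt{1+tn_eL}}.$$
Both $H_0$ and $n_e$ are at least $c$, because $\Gamma_{11}\le C$. Summing over $t$ gives (8).

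For individual prices, directions in the range of $\Sigma$ are pairs of scalars $(v^a,v^b)$. In the coordinates $(v^a-p^*v^b,\,v^b)$, the prior precision is comparable to $I_2$, and both coefficients in (3) are of constant order. Proposition 3.6 then gives
$$\lambda_t\asymp nL\min_{0\le r\le1}\Big\{r+\frac1{1+tH_0}+\frac1{1+tnLr}\Big\}.$$
This replaces the last term of (8) by $\sqrt{N_T}$. The last two rows of the table follow from Proposition 3.5, and Set-up 2 follows by substitution.

**Set-up 3.** Constants may depend on $D$ and $\sigma_1$. The eigenvalues of $S$ are indexed by integer vectors $k\in(-M/2,M/2]^D$, and satisfy $s_k\asymp\sigma_1^2L(1+|k|^2)^{-2}$. Since $D\le3$, Fourier expansion gives
$$S_{ll}\asymp\sigma_1^2,\qquad\mathbb E_\gamma(a_l-a_j)^2\le C_D\,\sigma_1^2\big(\operatorname{dist}(l,j)/M\big)^{1/2}.$$
Dudley's entropy bound gives $\mathbb E_\gamma\|\theta-\bar\theta\|_\infty\le C_D\sigma_1$, uniformly in $M$. So $\gamma(\Theta^\circ)\ge1/2$ for small $\sigma_1$.

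For $z\ge0$, counting lattice points gives
$$\frac1L\sum_k\frac{s_k}{1+zs_k/L}\asymp\sum_k\frac1{(1+|k|^2)^2+z}\asymp\min\big\{(1+z)^{D/4-1},\,L/z\big\}.$$
Substitute $z=tnLr$ in (7) and minimize over $r$. For $t\ge1$,
$$X_t/L\asymp\min\big\{(tnL)^{-(4-D)/(8-D)},\ (tn)^{-1/2}\big\}.$$
Also $X_0\asymp L$, and $A_t\le X_t$ because $\tau=0$. Summing in Theorem 3.4 gives (9). ∎
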